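\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of the Posterior Concentration Rate\\[3pt] of ANOVA-BART}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
ANOVA-BART, introduced by Park, Kong and Kim, is a Bayesian tree ensemble whose trees obey the identifiability constraint of the functional ANOVA model. Its main theoretical guarantee is a nearly minimax posterior concentration rate for exponential family regression. We give a short, self-contained proof of this result for the same prior and the same untempered posterior. The proof uses no tests, sieves, covering numbers or Rademacher complexities. By concavity of the log-likelihood, every ensemble provides a lower bound for the marginal likelihood, and the geometric mean of two such bounds yields an oracle inequality. A telescoping sum then supplies an ensemble close to the true function. The argument bounds the expected posterior risk and lowers the logarithmic factor in the rate. With one more elementary lemma, it also gives the rate for each interaction.
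\end{abstract}

\section{Introduction}

Bayesian Additive Regression Trees (BART, \cite{BART}) are a standard tool for nonparametric regression. Concentration rates for Bayesian tree ensembles are known for Gaussian responses (\cite{RvdP,RS,LY,JR}) and for exponential families (\cite{Saha}). Park, Kong and Kim \cite{PKK} introduced an interpretable variant, ANOVA-BART, in which each tree contributes to a single component of the functional ANOVA decomposition. Their main theorem (\cite[Theorem 5.1]{PKK}) gives the rate $n^{-\alpha/(2\alpha+d)}(\log n)^{1/2}$, where $\alpha$ is the smoothness and $d$ is the highest order of interaction of the true function. The prior needs to know neither of them.

The proof in \cite{PKK} is long, for two reasons. It rests on the testing theory of \cite{GvdV}, which calls for a sieve and an entropy bound. In addition, the trees are centered by the empirical marginals of the covariates, whereas the true components are centered by the population marginals. The gap is bridged there by an auxiliary class of trees, a chaining argument and a recursive decomposition.

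The purpose of this paper is to replace both parts by direct computations. For the first, we show that the marginal likelihood is at least the likelihood of \emph{any} admissible ensemble, discounted by the size of that ensemble. Such a bound is normally used only near the true function. Using it also at the ensemble where the posterior density is evaluated makes tests unnecessary. For the second, we observe that an ANOVA-BART tree is a multiple of a product of centered indicators. Rounding and centering a true component in each coordinate therefore turns it into a sum of such trees.

Section \ref{sec:prelim} recalls the model and the prior. Section \ref{sec:rate} states the results and relates the argument to earlier work, and Section \ref{sec:conclusion} concludes. The whole proof of the main theorem is in Section \ref{app:main} of the Supplementary Material that follows. Sections \ref{app:norms} and \ref{app:component} are needed only for the rate of each component.

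\section{Preliminaries}\label{sec:prelim}

We observe independent copies $(\bX_1,Y_1),\ldots,(\bX_n,Y_n)$ of $(\bX,Y)$, where $\bX\sim\PP_{\bX}$ takes values in $[0,1]^p$ and $p$ is fixed. Under a regression function $f$, the density of $Y$ given $\bX=\bx$, with respect to a fixed $\sigma$-finite measure, is
\[
\exp\{f(\bx)y-A(f(\bx))\}.
\]
As in the theorems of \cite{PKK}, the dispersion parameter equals 1. The true regression function is $f_0$, and $\PP_0^n$ and $\E_0$ denote the law of the sample and its expectation.

The prior will be restricted to functions bounded by a constant $\xi$. For their likelihoods to be defined, the log-partition function $A$ must be finite on $[-\xi,\xi]$. It is then convex and continuous on this interval and smooth in its interior, where $\dot A$ and $\ddot A$ are the mean and the variance of $Y$.

\subsection{Notation}

Let $[p]=\{1,\ldots,p\}$ and $\bx_S=(x_j,j\in S)$. The empirical distribution of $\bX_1,\ldots,\bX_n$ is $\mu_n$, and the $j$th marginals of $\mu_n$ and $\PP_{\bX}$ are $\mu_{n,j}$ and $\PP_j$. We write $\mu g=\int g\,d\mu$ and $\|g\|_{2,n}^2=\mu_ng^2$, and $\|g\|_\infty$ is the supremum of $|g|$ over $[0,1]^p$. The operator $M_j$ averages out the $j$th coordinate:
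\[
M_jg(\bx)=\int g(\bx)\,\mu_{n,j}(dx_j).
\]
The letters $c$ and $C$ stand for positive constants that may change from line to line, and $u\lesssim v$ means $u\le Cv$. Constants depend only on $p$, $\xi$, $A$, the fixed hyperparameters and the constants in Conditions \ref{J1}--\ref{J4} below. Throughout, $n$ exceeds a threshold that depends only on the same quantities.

\subsection{Functional ANOVA model}

The true function has the form
\[
f_0(\bx)=\sum_{S\in\mathbb S}f_{0,S}(\bx_S),
\]
where $\mathbb S$ is a family of nonempty subsets of $[p]$ and each component is identifiable with respect to the population:
\begin{equation}\label{eq:ident}
\int f_{0,S}(\bx_S)\,\PP_j(dx_j)=0\qquad\text{for all }j\in S\text{ and all }\bx_{S\setminus\{j\}}.
\end{equation}
The sets in $\mathbb S$ may have different sizes. We put $d=\max_{S\in\mathbb S}|S|$, which is $d_{\max}$ in \cite{PKK}, and $f_{0,S}=0$ for $S\notin\mathbb S$. As in \cite{PKK}, neither $f_0$ nor the prior has an intercept.

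\subsection{ANOVA-BART}

Since $\bX$ will have a density, we may assume that $X_{1,j},\ldots,X_{n,j}$ are distinct for each $j$. Let $\mathcal A_j$ be the set of the $n-1$ midpoints of their consecutive order statistics. For $s\in\mathcal A_j$, put $q_j(s)=\mu_{n,j}\{(s,1]\}\in[1/n,1)$ and
\[
\phi_{j,s}(x_j)=\I(x_j\le s)-\frac{1-q_j(s)}{q_j(s)}\,\I(x_j>s).
\]
Checking the cases $x_j\le s$ and $x_j>s$ gives
\begin{equation}\label{eq:center}
|\phi_{j,s}|\le n\qquad\text{and}\qquad(\Id-M_j)\,\I(x_j\le s)=q_j(s)\,\phi_{j,s}(x_j).
\end{equation}
An \emph{identifiable binary-product tree}, or simply a tree, is a function $\beta\prod_{j\in S}\phi_{j,s_j}(x_j)$. It has a nonempty variable set $S\subseteq[p]$, split values $\mathbf s\in\prod_{j\in S}\mathcal A_j$ and a height $\beta\in\mathbb R$. An \emph{ensemble} is a list $\theta=(S_t,\mathbf s_t,\beta_t)_{t=1}^T$ of $T\le T_{\max}$ trees. Their sum is denoted by $f=f_\theta$, and the sum of those with $S_t=S$ is the component $f_S$. The empty ensemble has $T=0$ and $f=0$.

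The prior $\pi$ of \cite{PKK} is given by
\[
\pi\{T=t\}\propto n^{-C_*t},\qquad t=0,\ldots,T_{\max},
\]
with independent trees given $T$. The set $S_t$ has a fixed distribution that gives positive mass to every nonempty subset of $[p]$; its exact form plays no role here. The split values are uniform on $\prod_{j\in S_t}\mathcal A_j$, and independently $\beta_t\sim N(0,\sigma_\beta^2)$. The hyperparameters $C_*>0$ and $\sigma_\beta^2>0$ are arbitrary and fixed, while $T_{\max}\ge1$ may depend on $n$.

The truncated prior $\pi_\xi$ is $\pi$ conditioned on $\Theta_\xi=\{\theta:\|f_\theta\|_\infty\le\xi\}$. We abbreviate its posterior $\pi_\xi\{\cdot\mid\bX^{(n)},Y^{(n)}\}$ to $\Pi_n$.

\section{Posterior concentration rate}\label{sec:rate}

\subsection{Main results}

We work under the four regularity conditions of \cite{PKK}.
\begin{enumerate}[label=(J.\arabic*)]
\item\label{J1} $\PP_{\bX}$ has a Lebesgue density on $[0,1]^p$ that is bounded away from zero and infinity.
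\item\label{J2} There are $\alpha\in(0,1]$ and $F,H>0$ such that, for every $S\in\mathbb S$, $\|f_{0,S}\|_\infty\le F$ and $|f_{0,S}(\bx_S)-f_{0,S}(\bx_S')|\le H\|\bx_S-\bx'_S\|_2^\alpha$ for all $\bx_S,\bx'_S$.
\item\label{J3} $1/C_A\le\ddot A\le C_A$ on $[-2^pF,2^pF]$ for some $C_A>0$.
\item\label{J4} $T_{\max}=O(n)$.
\end{enumerate}
Define
\[
\epsilon_n=n^{-\frac{\alpha}{2\alpha+d}}(\log n)^{\frac12}
\qquad\text{and}\qquad
\delta_n=\max\bigg\{\Big(\frac{\log n}{n}\Big)^{\frac{\alpha}{2\alpha+d}},\ T_{\max}^{-\alpha/d}\bigg\}.
\]

\begin{theorem}[Rate for the regression function]\label{thm:main}
Suppose that \ref{J1}--\ref{J4} hold and that $\xi>2^pF$. Then
\begin{equation}\label{eq:main}
\E_0\int\Big(\|f-f_0\|_{2,n}^2+\frac{T\log n}{n}\Big)\,d\Pi_n\lesssim\delta_n^2 .
\end{equation}
In particular, if $T_{\max}\ge c\,\epsilon_n^{-d/\alpha}$ for some $c>0$, then for every $B_n\to\infty$,
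\begin{equation}\label{eq:conc}
\Pi_n\big\{\|f-f_0\|_{2,n}>B_n\epsilon_n\big\}\to0\quad\text{in $\PP_0^n$-probability.}
\end{equation}
\end{theorem}

Statement (\ref{eq:conc}) is Theorem 5.1 of \cite{PKK}. A lower bound on $T_{\max}$ is not displayed in that theorem, but its proof uses a stronger one than ours. Section B.4 of \cite{PKK} requires $T_{\max}$ to be at least the sieve size, a large multiple of $n^{d/(2\alpha+d)}$, while
\[
\epsilon_n^{-d/\alpha}=n^{d/(2\alpha+d)}(\log n)^{-d/(2\alpha)}.
\]
Under the requirement of \cite{PKK}, for example when $T_{\max}=n$, (\ref{eq:main}) gives the rate $(\log n/n)^{\alpha/(2\alpha+d)}$, which is $o(\epsilon_n)$.

Some lower bound on $T_{\max}$ is necessary for (\ref{eq:conc}). Take $p=1$, a uniform covariate, $f_0(x)=x-1/2$ and $T_{\max}=1$. Every $f$ then takes at most two values, so $|f-f_0|\ge1/16$ outside two intervals of length $1/8$. By the Glivenko--Cantelli theorem, $\inf_f\|f-f_0\|_{2,n}$ stays away from zero.

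The control of $T$ in (\ref{eq:main}) also leads to Theorem 5.2 of \cite{PKK}. The extra assumption made there, on the ratio of the joint density to the product of the marginal densities, follows from \ref{J1}.

\begin{theorem}[Rate for each component]\label{thm:component}
Suppose that \ref{J1}--\ref{J4} hold and that $\xi>2^pF$. Then for every $S\subseteq[p]$,
\[
\E_0\int\|f_S-f_{0,S}\|_{2,n}^2\,d\Pi_n\lesssim\delta_n^2 .
\]
In particular, if $T_{\max}\ge c\,\epsilon_n^{-d/\alpha}$, then (\ref{eq:conc}) holds with $f_S-f_{0,S}$ in place of $f-f_0$.
\end{theorem}

\subsection{Comparison with existing proofs}

Table \ref{tab:compare} sets the two proofs of the main theorem side by side. Ours uses no result of \cite{PKK} and no general theorem on posterior concentration. Its probabilistic tools are the inequalities of Jensen, Markov and Hoeffding.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs of (\ref{eq:conc}).}\label{tab:compare}
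\smallskip
\begin{tabular}{p{0.52\textwidth}p{0.40\textwidth}}
\toprule
Park, Kong and Kim \cite{PKK} & This paper\\
\midrule
Sieve, entropy, prior mass, remaining mass and the testing theorem of \cite{GvdV} (their Section B) & Lemma \ref{lem:evidence} used twice, and the moment bounds of Lemma \ref{lem:moment}\\[4pt]
Multinary-product trees, symmetrization, Dudley's integral and McDiarmid's inequality (their Section C) & Hoeffding's inequality for the fixed functions $f_{0,S}$\\[4pt]
Equal probability-product trees and their recursive decomposition (their Section E) & The telescoping identity (\ref{eq:telescope})\\
\bottomrule
\end{tabular}
\end{table}

Several ideas come from earlier work. When the likelihood is raised to a power less than one, prior mass alone controls the posterior (\cite{WH,Zhang,BPY}), and \cite{LY} applies this to tree ensembles. The last step of our oracle inequality is the usual computation from that literature. For the ordinary posterior more is needed. The closest argument that we know is that of Zhang \cite[Theorem 3.1 and Corollary 3.3]{Zhang}, which also avoids tests. It uses a countable cover of the model with small upper brackets, over which a power of the prior masses is summable; see also \cite{Walker}. The exponential moment (\ref{eq:priormoment}) plays the role of that summability, and Lemma \ref{lem:evidence} removes the cover and the brackets. General oracle rates for hierarchical priors are obtained in \cite{Han} under local entropy conditions. The shrinking device in the proof of Lemma \ref{lem:evidence} is that of Blum and Kalai \cite{BK}, and it has been used for generalized linear models in \cite{LYJ}.

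The expansion of a step function in indicators of orthants is classical; see, for example, \cite{FGS}. The operator $\prod_{j\in S}(\Id-M_j)$ is the identifiable transformation of \cite{PKK} in factored form, and (\ref{eq:telescope}) gives at once the coefficients that their recursion produces. For Theorem \ref{thm:component} we follow the familiar plan of comparing norms and then using orthogonality (\cite{Huang,PKK}). We use orthogonality under the product of the \emph{empirical} marginals, so the trees never have to be recentered.

\section{Conclusion}\label{sec:conclusion}

The concentration rate of ANOVA-BART follows from three facts. The log-likelihood is concave in the heights, the size of an ensemble has an exponential moment under the prior, and centered step functions are sums of trees. The oracle inequality obtained from the first two holds for every design without ties, so the randomness of the covariates enters the main theorem only through the approximation. Our constants grow exponentially with $p$, and the case of diverging $p$ raised in \cite{PKK} is not addressed here.

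\appendix
\bigskip
\begin{center}
{\large\bf Supplementary Material}
\end{center}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Additional notations}

Let $\E_Y$ be the expectation under $\PP_0^n$ given the covariates. Given the covariates, the prior $\pi$ is not random. Define the log-likelihood ratio and the marginal likelihood by
\[
\ell(f)=\sum_{i=1}^n\big\{Y_i(f-f_0)(\bX_i)-A(f(\bX_i))+A(f_0(\bX_i))\big\},
\qquad
D=\int_{\Theta_\xi}e^{\ell(f_\theta)}\,\pi(d\theta).
\]
The function $\ell$ is concave, and $\Pi_n$ has density $e^{\ell(f_\theta)}/D$ on $\Theta_\xi$ with respect to $\pi$. The \emph{size} of an ensemble is
\[
\kappa(\theta)=1+T\log n+\sum_{t=1}^T\beta_t^2 .
\]
Since $[p]$ has $2^p-1$ nonempty subsets, \ref{J2} gives
\begin{equation}\label{eq:room}
\|f_0\|_\infty\le2^pF-F.
\end{equation}

\subsection{Overall strategy}

Theorem \ref{thm:main} follows from the next two results, which are proved in Sections \ref{app:oracle} and \ref{app:approx}. For an ensemble $\theta^*$, we write $f^*=f_{\theta^*}$ and denote its number of trees by $T^*$.

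\begin{theorem}[Oracle inequality]\label{thm:oracle}
Fix the covariates. For every ensemble $\theta^*$ with $\|f^*\|_\infty\le2^pF$,
\[
\E_Y\int\big\{n\|f_\theta-f_0\|_{2,n}^2+\kappa(\theta)\big\}\,\Pi_n(d\theta)\lesssim n\|f^*-f_0\|_{2,n}^2+\kappa(\theta^*).
\]
\end{theorem}

\begin{theorem}[Approximation]\label{thm:approx}
There is an event $\Omega_n$ with $\PP_0^n(\Omega_n^c)\lesssim1/n$ on which some ensemble $\theta^*$ satisfies
\[
\|f^*\|_\infty\le2^pF,\qquad\max_{S\subseteq[p]}\|f^*_S-f_{0,S}\|_\infty\lesssim\delta_n,\qquad\kappa(\theta^*)\lesssim n\delta_n^2 .
\]
Both $\Omega_n$ and $\theta^*$ depend on the sample only through the covariates.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
On $\Omega_n$, apply Theorem \ref{thm:oracle} with the ensemble of Theorem \ref{thm:approx}. Its right side is then at most $Cn\delta_n^2$. On $\Omega_n^c$, apply it with the empty ensemble, for which the right side is at most $Cn$. Averaging over the covariates gives the bound $Cn\delta_n^2+C\lesssim n\delta_n^2$, and division by $n$ proves (\ref{eq:main}). If $T_{\max}\ge c\,\epsilon_n^{-d/\alpha}$, then $\delta_n=O(\epsilon_n)$. By Markov's inequality, the posterior probability in (\ref{eq:conc}) then has expectation $O(B_n^{-2})$.
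\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle}}\label{app:oracle}

Put
\[
W=\frac{2\xi}{n}\sum_{i=1}^n|Y_i|+2\max_{[-\xi,\xi]}|A| ,
\]
so that $|\ell(f)-\ell(g)|\le nW$ whenever $f$ and $g$ are bounded by $\xi$. The conditional means and variances of the $Y_i$ are bounded, so $\E_YW\lesssim1$.

\begin{lemma}\label{lem:evidence}
There is a constant $K>0$ such that, for all data and all $\theta\in\Theta_\xi$,
\[
D\ge\exp\{\ell(f_\theta)-K\kappa(\theta)-W\}.
\]
\end{lemma}

\begin{proof}
Let $\rho=\xi/(n^{p+1}T_{\max})$. Let $Q$ be the set of ensembles $\theta'$ that have the same $T$ and the same $(S_t,\mathbf s_t)$ as $\theta$, and whose heights satisfy $|\beta'_t-(1-1/n)\beta_t|\le\rho$. A tree of height 1 is bounded by $n^p$, by (\ref{eq:center}). Hence each $\theta'\in Q$ satisfies
\[
f_{\theta'}=\Big(1-\frac1n\Big)f_\theta+\frac1n\,g\qquad\text{for some $g$ with }\|g\|_\infty\le nT\rho\,n^p\le\xi .
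\]
Thus $Q\subseteq\Theta_\xi$, and by concavity
\[
\ell(f_{\theta'})\ge\ell(f_\theta)-\frac{\ell(f_\theta)-\ell(g)}{n}\ge\ell(f_\theta)-W .
\]
It follows that $D\ge\pi(Q)\,e^{\ell(f_\theta)-W}$.

It remains to bound $\pi(Q)$. The value $T$ has prior probability at least $n^{-C_*T}/2$, and each $(S_t,\mathbf s_t)$ has probability at least $cn^{-p}$. Each $\beta'_t$ ranges over an interval of length $2\rho$, which is at least $cn^{-p-2}$ by \ref{J4}. On this interval $(\beta_t')^2\le2\beta_t^2+2\xi^2$, so the normal density is at least $ce^{-\beta_t^2/\sigma_\beta^2}$. Therefore
\[
\pi(Q)\ge\frac12\prod_{t=1}^T\Big(c\,n^{-C_*-2p-2}\,e^{-\beta_t^2/\sigma_\beta^2}\Big)\ge e^{-K\kappa(\theta)}. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:moment}
There is a constant $a>0$ such that
\begin{equation}\label{eq:priormoment}
\int e^{a\kappa(\theta)}\,\pi(d\theta)\lesssim1 .
\end{equation}
Moreover, for $\gamma\in(0,1)$ and $\|f\|_\infty\le\xi$,
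\begin{equation}\label{eq:affinity}
\E_Ye^{\gamma\ell(f)}\le\exp\big\{-c_\gamma n\|f-f_0\|_{2,n}^2\big\},\qquad\text{where }c_\gamma=\frac{\gamma(1-\gamma)F^2}{8\xi^2C_A}.
\end{equation}
\end{lemma}

\begin{proof}
Take $a=\min\{C_*/2,\,1/(4\sigma_\beta^2)\}$. The prior mean of $e^{a\beta_t^2}$ is $(1-2a\sigma_\beta^2)^{-1/2}\le\sqrt2$, and $\pi\{T=t\}\le n^{-C_*t}$. So the integral in (\ref{eq:priormoment}) is at most $e^a\sum_{t\ge0}(\sqrt2\,n^{-C_*/2})^t\le2e^a$.

For (\ref{eq:affinity}), fix $i$ and write $b=f_0(\bX_i)$ and $h=f(\bX_i)-b$, so that $|h|\le2\xi$. Since $\E_Ye^{\gamma hY_i}=e^{A(b+\gamma h)-A(b)}$, the $i$th observation contributes the factor $e^{-J(1)}$ to $\E_Ye^{\gamma\ell(f)}$, where
\[
J(u)=\gamma A(b+uh)+(1-\gamma)A(b)-A(b+\gamma uh).
\]
We have $J(0)=0$, and by convexity of $A$,
\[
J'(u)=\gamma h\big\{\dot A(b+uh)-\dot A(b+\gamma uh)\big\}\ge0\qquad\text{for }0\le u<1 .
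\]
For $u\le F/(2\xi)$, both arguments of $\dot A$ lie in $[-2^pF,2^pF]$ by (\ref{eq:room}), and \ref{J3} gives $J'(u)\ge\gamma(1-\gamma)uh^2/C_A$. Integration yields $J(1)\ge c_\gamma h^2$. Multiplying over $i$ proves (\ref{eq:affinity}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Fix $\gamma\in(0,1)$ so close to 1 that $(1-\gamma)K\le a/2$. Let $\theta\in\Theta_\xi$ and write $D=D^{1-\gamma}D^{\gamma}$. Bound the first factor by Lemma \ref{lem:evidence} at $\theta$, and the second by Lemma \ref{lem:evidence} at $\theta^*$. This gives the following bound for the posterior density:
\begin{equation}\label{eq:key}
\frac{e^{\ell(f_\theta)}}{D}\le\exp\Big\{\gamma\ell(f_\theta)+\frac a2\kappa(\theta)+V\Big\},
\qquad V=W+\gamma K\kappa(\theta^*)-\gamma\ell(f^*).
\end{equation}
Note that $V$ does not depend on $\theta$. Define
\begin{align*}
L(\theta)&=c_\gamma n\|f_\theta-f_0\|_{2,n}^2+\frac a2\kappa(\theta),\\
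Z&=\int_{\Theta_\xi}\exp\big\{\gamma\ell(f_\theta)+c_\gamma n\|f_\theta-f_0\|_{2,n}^2+a\kappa(\theta)\big\}\,\pi(d\theta).
\end{align*}
By Jensen's inequality and (\ref{eq:key}),
\begin{equation}\label{eq:jensen}
\int L\,d\Pi_n\le\log\int e^{L}\,d\Pi_n\le V+\log Z\le V+Z .
\end{equation}
Fubini's theorem and Lemma \ref{lem:moment} give $\E_YZ\le\int e^{a\kappa}\,d\pi\lesssim1$. Since $\E_YY_i=\dot A(f_0(\bX_i))$, Taylor's formula and \ref{J3} give
\[
-\E_Y\ell(f^*)\le\frac{C_A}{2}\,n\|f^*-f_0\|_{2,n}^2 .
\]
Finally, $\E_YW\lesssim1\le\kappa(\theta^*)$. Taking $\E_Y$ in (\ref{eq:jensen}) proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:approx}}\label{app:approx}

Let $r=\lceil2^{-p}\delta_n^{-1/\alpha}\rceil$. The definition of $\delta_n$ gives $r^{-\alpha}\lesssim\delta_n$, $r\lesssim n^{1/(1+2\alpha)}$ and
\begin{equation}\label{eq:count}
2^p(r-1)^d\le\delta_n^{-d/\alpha}\le\min\{T_{\max},\ n\delta_n^2/\log n\}.
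\end{equation}

\paragraph{Construction of $\Omega_n$.}
Let $\Omega_n$ be the event on which the following two properties hold.
\begin{enumerate}[label=(\roman*)]
\item For every $j\in[p]$ and $k\in[r]$, the interval $((k-1)/r,k/r)$ contains a point of $\mathcal A_j$.
\item For every $S\in\mathbb S$ and $j\in S$, we have $|M_jf_{0,S}|\le F\sqrt{2(p+1)\log n/n}$ on the grid $\{0,1/n,\ldots,1\}^p$.
\end{enumerate}
Property (i) holds if both halves of each interval contain one of $X_{1,j},\ldots,X_{n,j}$. By \ref{J1}, it therefore fails with probability at most $2pr\,e^{-cn/r}\lesssim1/n$. For fixed $\bx$, the value $M_jf_{0,S}(\bx)$ is an average of $n$ independent variables in $[-F,F]$, which have mean zero by (\ref{eq:ident}). By Hoeffding's inequality (\cite{Hoeffding}), such an average exceeds $u$ in absolute value with probability at most $2e^{-nu^2/(2F^2)}$. So (ii) fails with probability at most $p2^p(n+1)^p\cdot2n^{-p-1}\lesssim1/n$.

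From now on we work on $\Omega_n$. Averaging preserves the H\"older condition, so (ii) implies
\begin{equation}\label{eq:marginal}
\|M_jf_{0,S}\|_\infty\lesssim\sqrt{\log n/n}+n^{-\alpha}\lesssim\delta_n\qquad\text{for }j\in S\in\mathbb S .
\end{equation}

\paragraph{Construction of the ensemble.}
For $k<r$, let $s_{j,k}$ be the smallest point of $\mathcal A_j$ in $((k-1)/r,k/r)$, and put $s_{j,r}=1$. Let $R_jg$ be the function obtained from $g$ by rounding $x_j$ up to the smallest $s_{j,k}\ge x_j$. The rounding moves $x_j$ by at most $2/r$. Showing only the $j$th argument, we have the telescoping sum
\[
R_jg(x_j)=g(1)+\sum_{k=1}^{r-1}\{g(s_{j,k})-g(s_{j,k+1})\}\,\I(x_j\le s_{j,k}).
\]
Let $U_j=(\Id-M_j)R_j$. Centering removes the first term, and (\ref{eq:center}) gives
\begin{equation}\label{eq:telescope}
U_jg(x_j)=\sum_{k=1}^{r-1}q_j(s_{j,k})\{g(s_{j,k})-g(s_{j,k+1})\}\,\phi_{j,s_{j,k}}(x_j).
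\end{equation}
The coefficients in (\ref{eq:telescope}) are functions of the other coordinates, bounded by $2\|g\|_\infty$. Applying (\ref{eq:telescope}) once for each $j\in S$ shows that
\[
f_S^*=\Big(\prod_{j\in S}U_j\Big)f_{0,S}
\]
is a sum of $(r-1)^{|S|}$ trees with variable set $S$ and heights bounded by $2^{|S|}F$. Let $\theta^*$ list these trees for all $S\in\mathbb S$. By (\ref{eq:count}), $T^*\le T_{\max}$ and $\kappa(\theta^*)\lesssim n\delta_n^2$.

\paragraph{Approximation error.}
We have $U_j-\Id=(\Id-M_j)(R_j-\Id)-M_j$. For $j\in S\in\mathbb S$, \ref{J2} and (\ref{eq:marginal}) therefore give
\[
\|(U_j-\Id)f_{0,S}\|_\infty\le2H(2/r)^\alpha+\|M_jf_{0,S}\|_\infty\lesssim\delta_n .
\]
If $S=\{j_1,\ldots,j_m\}$, then
\[
f_S^*-f_{0,S}=\sum_{l=1}^mU_{j_1}\cdots U_{j_{l-1}}(U_{j_l}-\Id)f_{0,S}.
\]
Each $U_j$ at most doubles the supremum norm, so $\|f_S^*-f_{0,S}\|_\infty\lesssim\delta_n$.

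If $\|f^*-f_0\|_\infty\le F$, then $\|f^*\|_\infty\le2^pF$ by (\ref{eq:room}), and $\theta^*$ has all three properties. Otherwise $F<\|f^*-f_0\|_\infty\lesssim\delta_n$, and then the empty ensemble has them. \qed

\section{Comparing empirical, population and product norms}\label{app:norms}

Let $\mathcal G_k$ be the class of functions $h$ on $[0,1]^p$ with $\|h\|_\infty\le1$ that are linear combinations of $k$ indicators $\I(\bx\le\bz)$. The inequality is coordinatewise, and we call the points $\bz\in[0,1]^p$ the corners of $h$. For probability measures $\mu$ and $\mu'$, we write $\mu\approx\mu'$ if
\[
\mu h^2\lesssim\mu'h^2+\frac{k\log n}{n}\quad\text{and}\quad\mu'h^2\lesssim\mu h^2+\frac{k\log n}{n}\qquad\text{for all $k\ge1$ and $h\in\mathcal G_k$,}
\]
with constants that do not depend on $k$ or $h$. A bounded number of such relations can be chained. Let $\nu_n=\mu_{n,1}\otimes\cdots\otimes\mu_{n,p}$. The first two steps below are a standard discretization argument (compare \cite{GKKW}), included for completeness.

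\begin{lemma}\label{lem:norms}
Under \ref{J1}, $\mu_n\approx\nu_n$ with probability at least $1-4/n$.
\end{lemma}

\begin{proof}
\textbf{(STEP 1).} \emph{A finite family.}
For a fixed function $g$ with values in $[0,1]$, we have $e^g\le1+2g$ and $e^{-g}\le1-g/2$. Hence $\exp\{n(\mu_ng-2\PP_{\bX}g)\}$ and $\exp\{n(\PP_{\bX}g/2-\mu_ng)\}$ have expectations at most 1. By Markov's inequality, with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:chernoff}
\mu_ng\le2\PP_{\bX}g+u/n\qquad\text{and}\qquad\PP_{\bX}g\le2\mu_ng+2u/n .
\end{equation}
Let $\mathcal G_k^0$ consist of the members of $\mathcal G_k$ with corners in $\{0,1/n,\ldots,1\}^p$. It is a union of at most $(n+1)^{pk}$ unit balls, for the supremum norm, of spaces of dimension at most $k$. By comparison of volumes, each ball contains a $1/n$-net with at most $(2n+1)^k$ points. Call a set $\{\bx:(l-1)/n<x_j\le l/n\}$, with $j\in[p]$ and $l\in[n]$, a slab.

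Let $\mathcal N_k$ consist of the squares of all the net points and the indicators of all unions of at most $pk$ slabs. This family is not random, and $|\mathcal N_k|\le n^{C_0k}$ for a constant $C_0$. With probability at least $1-\sum_{k\ge1}2n^{-k}\ge1-4/n$, (\ref{eq:chernoff}) holds for all $k$ and all $g\in\mathcal N_k$ with $u=(C_0+1)k\log n$. We work on this event.

\smallskip\noindent
\textbf{(STEP 2).} \emph{$\mu_n\approx\PP_{\bX}$.}
For $h\in\mathcal G_k$, let $\bar h(\bx)=h(\lceil n\bx\rceil/n)$, with coordinatewise rounding. This function is bounded by 1, and it is obtained from $h$ by moving each corner $\bz$ to $\lfloor n\bz\rfloor/n$. So $\bar h\in\mathcal G_k^0$, and $\bar h=h$ outside a union $\Lambda$ of at most $pk$ slabs. A net point $\tilde h$ within $1/n$ of $\bar h$ satisfies
\[
|h^2-\tilde h^2|\le2/n+\I_\Lambda .
\]
By \ref{J1}, $\PP_{\bX}(\Lambda)\lesssim k/n$, and then $\mu_n(\Lambda)\lesssim k\log n/n$ by (\ref{eq:chernoff}). Applying (\ref{eq:chernoff}) to $\tilde h^2$ now gives $\mu_n\approx\PP_{\bX}$.

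\smallskip\noindent
\textbf{(STEP 3).} \emph{$\nu_n\approx\PP_{\bX}$.}
If all coordinates of $h\in\mathcal G_k$ except $x_j$ are held fixed, the result is a member of $\mathcal G_k$ that depends only on $x_j$. Step 2 thus compares $\int h^2\,d\mu_{n,j}$ with $\int h^2\,d\PP_j$ for every value of the other coordinates. Integrating over those coordinates shows that two product probability measures are related by $\approx$ if one has the factor $\mu_{n,j}$, the other has $\PP_j$, and their remaining factors agree. After $p$ such replacements, $\nu_n\approx\PP_1\otimes\cdots\otimes\PP_p$. By \ref{J1}, this product and $\PP_{\bX}$ both have densities bounded away from zero and infinity. Hence $\nu_n\approx\PP_{\bX}\approx\mu_n$.
\end{proof}

\section{Proof of Theorem \ref{thm:component}}\label{app:component}

By (\ref{eq:center}), $M_j$ annihilates a tree whose variable set contains $j$, and it leaves every other tree unchanged. The components of any sum of trees $h$ are therefore
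\[
h_S=\prod_{j\in S}(\Id-M_j)\prod_{j\notin S}M_j\;h .
\]
Each factor is an orthogonal projection in $L^2(\nu_n)$ and at most doubles the supremum norm. Thus
\begin{equation}\label{eq:projection}
\nu_nh_S^2\le\nu_nh^2\qquad\text{and}\qquad\|h_S\|_\infty\le2^p\|h\|_\infty .
\end{equation}

Suppose that $\Omega_n$ and the event of Lemma \ref{lem:norms} both occur. Take $\theta^*$ from Theorem \ref{thm:approx}, let $\theta\in\Theta_\xi$, and put $h=f_\theta-f^*$. Each $\phi_{j,s}$ is a linear combination of $\I(x_j\le s)$ and $\I(x_j\le1)$, so a tree has at most $2^p$ corners. By (\ref{eq:projection}), after division by $2^{p+1}\xi$ both $h$ and $h_S$ belong to $\mathcal G_k$ with $k=2^p(T+T^*)$; if $k=0$, both vanish. Lemma \ref{lem:norms} and (\ref{eq:projection}) give
\[
\|h_S\|_{2,n}^2\lesssim\nu_nh_S^2+\frac{k\log n}{n}\le\nu_nh^2+\frac{k\log n}{n}\lesssim\|h\|_{2,n}^2+\frac{k\log n}{n}.
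\]
Since $h_S=f_S-f_S^*$, the bounds of Theorem \ref{thm:approx} turn this into
\[
\|f_S-f_{0,S}\|_{2,n}^2\lesssim\|f-f_0\|_{2,n}^2+\frac{T\log n}{n}+\delta_n^2\qquad\text{for all }\theta\in\Theta_\xi .
\]
One of the two events fails with probability at most $C/n\lesssim\delta_n^2$, and in that case the left side is still at most $(2^p\xi+F)^2$ by (\ref{eq:projection}). Integrating with respect to $\Pi_n$, taking $\E_0$ and using (\ref{eq:main}) proves the risk bound. The last assertion follows from Markov's inequality. \qed

\end{document}
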